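# Species Trees from Large Samples under Lineage-Specific Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetries used to identify species trees from site patterns can be destroyed by natural selection. We study sites that evolve by Wright–Fisher diffusions with any number of states. Each population in the tree has its own piecewise constant size, mutation process and polynomial fitness potential. No clock is assumed, and the ancestral population need only carry all states with positive probability. We show that, as more individuals are sampled from two species, the singular values of their joint allele count matrix decay at a rate equal to their distance in coalescent units, whatever mutation and selection have acted. If all sites follow one such process, the unrooted metric species tree is therefore identifiable at every parameter value from samples of all sizes. A single finite sample size determines the topology when the parameters are bounded and the internal edge lengths are bounded below. For two states we give this size explicitly. For an unknown finite number of site classes with common edge lengths, the same statistic recovers the tree up to scale for almost all class-specific mutation and selection parameters.

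## 1 Introduction

Chifman and Kubatko [CK15] showed that an unrooted species tree can be identified directly from genomic site patterns, through the ranks of flattening matrices. This is the basis of the SVDquartets method. Allman, Long and Rhodes [ALR23] traced these rank conditions to the exchangeability of sister lineages. Their ultrametric exchangeable (UE) model retains only this symmetry. Their extended exchangeable (EE) model, which builds on [LK19], requires it only after a Markov matrix acts at each leaf. Their aim was to identify the tree while assuming as little as possible about the mechanism that produced the data.

Natural selection is a mechanism that this approach does not accommodate. Its effect scales with population size, so even a uniform force such as GC-biased gene conversion acts differently on two sister species. Its effect on allele frequencies is also nonlinear, so a Markov matrix cannot in general undo the difference. Simulations and data analyses indicate that selection can distort inferred species trees [ASCC18, BBSK22]. The closest published identifiability result we know is that of Borges and Kosiol [BK20] for polymorphism-aware models, in which one stationary finite-state process of mutation, selection and drift governs the whole tree.

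In this work we allow mutation and selection to be unknown and to change finitely often along every edge. Selection may be given by any polynomial potential, which includes genic selection, dominance and balancing selection. For a fixed sample size, this model has no phylogenetic invariants on allele counts, as we show in the Appendix. We therefore use a different feature of the flattenings, namely how quickly their singular values decay as the sample grows.

Our main result is that this decay measures genetic drift alone. A normalized sum of logarithms of singular values converges to the distance between two species in coalescent units. For a single class of sites this holds for any number of states, including DNA, and at all parameter values, provided the ancestral population carries all states with positive probability. The statistic is a relative of the log-det distance [St94], which was applied to neutral coalescent mixtures on ultrametric trees in [ALR19].

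The reason is that drift acts on polynomials of degree $j$ in the allele frequencies at a rate of order $j^2$, while mutation and selection act at rates of order $j$. This quickly bounds the singular values from above. The difficulty is the lower bound, since the operators involved are neither self-adjoint nor triangular. We obtain it by tracking an effective degree along the tree, in the spirit of the logarithmic convexity method of Agmon and Nirenberg [AN67].

Our results concern identifiability and consistency. The singular values involved are very small, and we make no claim that the statistic is efficient. We also assume that there is no gene flow, and we do not treat continuous mixtures of site classes.

Section 2 defines the model and the statistic, and Section 3 proves the main theorem. Section 4 treats finite mixtures with generic class-specific parameters. Section 5 gives an explicit sample size for two states. The Appendix shows why large samples are needed, and that selection for GC content can mislead SVDquartets.

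## 2 A genomic model of site patterns with selection

Fix $\kappa\ge2$, and let $\Delta\subset\mathbb R^\kappa$ be the simplex of state frequencies at a site in a population. Write
$$\Gamma(f,g)=\sum_{i,j}x_i(\delta_{ij}-x_j)\,\partial_if\,\partial_jg .$$
A *regime* is a pair $(Q,\sigma)$, where $Q$ is any $\kappa\times\kappa$ rate matrix and $\sigma$ is any real polynomial on $\Delta$. It defines the Wright–Fisher diffusion [EK93] with generator
$$Lf=L^0f+\Gamma(\sigma,f),\qquad L^0f=\frac12\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_i\partial_jf+\sum_j(xQ)_j\partial_jf .$$
A linear $\sigma$ gives genic selection, and a quadratic $\sigma$ gives general diploid selection. Time is in coalescent units, so a change of population size rescales $Q$ and $\sigma$.

**Definition 2.1.** Let $\psi^+$ be a rooted binary tree on taxa $X$, with a stem edge above its root. A *WF model* on $\psi^+$ consists of

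1. a positive finite length for each edge;
2. a division of each edge into finitely many *epochs*, each with its own regime;
3. a probability measure $\mu_0$ on $\Delta$ giving positive mass to the interior.

A frequency vector is drawn from $\mu_0$ at the top of the stem and evolves down the tree. At each vertex, both children inherit it and then evolve independently. At each leaf $a$, the states of $n$ individuals are drawn independently from the frequency vector $x_a$.

An *$r$-class mixture* is a convex combination, with positive weights, of $r$ WF models on the same metric tree.

When every $\sigma$ vanishes, this is the forward-time form of the multispecies coalescent with substitution. The model of [CK15] is the case of an ultrametric tree, a single GTR matrix, a stationary $\mu_0$ and $n=1$.

Let $\tau(a,b)$ be the length of the path between taxa $a$ and $b$. Let $\mathcal P_j$ be the space of polynomials on $\Delta$ of degree at most $j$. Its dimension is $N_j=\binom{j+\kappa-1}{\kappa-1}$, and we set $N_{-1}=0$. The multinomial probabilities $B_\alpha(x)=\binom n\alpha x^\alpha$ with $|\alpha|=n$ form a basis of $\mathcal P_n$. The joint distribution of the state counts at $a$ and $b$ is the matrix
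$$M_n(a,b)=\big(\mathbb E[B_\alpha(x_a)B_\beta(x_b)]\big)_{|\alpha|=|\beta|=n}.$$
This is the flattening of the site pattern tensor for the two samples, with repeated rows and columns merged. It represents the bilinear form $\mathbb E[f(x_a)g(x_b)]$ on $\mathcal P_n$.

**Example 2.2.** Let $\theta\in(0,\infty)^\kappa$ have sum $\kappa$. Take $\sigma=0$ and $Q_{ij}=\theta_j/2$ for $i\ne j$. Then $L$ is symmetric with respect to the Dirichlet law $\operatorname{Dir}(\theta)$. It acts on the orthogonal polynomials of degree $j$ for that law as $-\lambda_j$, where
$$\lambda_j=j(j+\kappa-1)/2$$
[Gr79]. If this regime holds throughout the tree and $\mu_0=\operatorname{Dir}(\theta)$, then in an orthonormal basis the form above has singular values $e^{-\lambda_j\tau(a,b)}$, with multiplicities $N_j-N_{j-1}$.

The example suggests the following statistic. List the $\lambda_j$ in increasing order, repeating each $r(N_j-N_{j-1})$ times, and let $S_r(N)$ be the sum of the first $N$ terms.

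**Definition 2.3.** Given $n$, set $k=\lfloor n^{2/3}\rfloor$ and $N=N_k$. With $s_1\ge s_2\ge\cdots$ the singular values of $M_n(a,b)$, let
$$\tau_n(a,b)=-\frac1{S_1(N)}\sum_{i=1}^N\log s_i .$$

We keep these meanings of $k$ and $N$ throughout. The $i$th term of the list is asymptotic to $\frac12((\kappa-1)!\,i/r)^{2/(\kappa-1)}$. Hence
$$\frac{S_r(N)}{S_1(N)}\to r^{-2/(\kappa-1)},\qquad \frac{nN}{S_1(N)}=O(n^{-1/3}).\tag{1}$$

## 3 Identifiability of metric trees under the WF model

Call a WF model *$R$-bounded* if both of the following hold:

- The number of epochs, the total edge length, the degrees of all $\sigma$, and the absolute values of all entries of the $Q$ and coefficients of the $\sigma$ are at most $R$.
- The stem has length at least $1/R$, and $\mu_0(\min_ix_i\ge1/R)\ge1/R$.

Every WF model is $R$-bounded for some $R$.

**Theorem 3.1.** *For every WF model and all distinct taxa $a,b$,*
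$$\lim_{n\to\infty}\tau_n(a,b)=\tau(a,b).$$
*For fixed $\kappa$ and $R$, the convergence is uniform over $R$-bounded models.*

Recall that the four-point method chooses, for each four taxa, the split $ab|cd$ that minimizes the sum of the distances within its two pairs.

**Corollary 3.2.** *In every WF model, the pairwise count distributions for all sample sizes determine the unrooted species tree and all its edge lengths in coalescent units.*

*For each $\kappa$, $R$ and $\ell>0$, there is one sample size $n$ that determines the unrooted topology among all $R$-bounded models whose internal edges have length at least $\ell$. On these models, the four-point method applied to the empirical $\tau_n$ is statistically consistent as the number of independent sites grows.*

*Proof.* A tree metric determines its unrooted metric tree. If $|\tau_n-\tau|<\ell/2$ for all pairs, then the four-point method returns every quartet correctly, with strict inequalities. Consistency follows because singular values are continuous. ∎

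The rest of this section proves Theorem 3.1. The letter $C$ denotes a positive constant that may change from line to line. For a single WF model it depends only on $\kappa$ and $R$.

### 3.1 Polynomial estimates

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the uniform law on $\Delta$. Fix a ball $U$ whose closure lies in the interior of $\Delta$. We use three standard facts.

**(P1)** On $\mathcal P_j$ with $j\ge1$, the following norms agree up to factors $e^{Cj}$: the norm $\|\cdot\|$, the $L^2(U)$ norm, the supremum norm, and the Euclidean norm of the coefficients in the multinomial basis of degree $j$. To see this, expand in products of Legendre polynomials on a cube inside $U$. Their coefficients grow at most exponentially in the degree.

**(P2)** If $p\in\mathcal P_j$, then $p$ and its derivatives of order at most two are bounded on $\Delta$ by $C(j+1)^C\|p\|$. This follows from Markov's inequality for polynomials.

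**(P3)** At any point $v$ at or below the root, the law $\mu_v$ of the frequency vector dominates $C^{-1}$ times Lebesgue measure on $U$. To see this, kill the diffusion when it leaves a smooth convex domain that lies compactly in the interior of $\Delta$ and contains $\overline U$ and $\{\min_ix_i\ge1/R\}$. On this domain the generator is uniformly elliptic, with smooth diffusion matrix and bounded drift. The killed transition density is therefore bounded below on compact subsets, for times in $[1/R,R]$ [Ar68].

Together, (P1) and (P3) give
$$\|p\|_{L^2(\mu_v)}\ge e^{-Cj}\|p\|\qquad(p\in\mathcal P_j,\ j\ge1).\tag{2}$$

Let $\mathcal V_j$ be the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$, and let $\Pi_j$ be the projection onto it. For real $\rho$, let $H_\rho$ be the Hilbert space of sequences $u=(u_j)$ with $u_j\in\mathcal V_j$ and
$$|u|_\rho^2=\sum_je^{2\rho j}\|u_j\|^2<\infty .$$
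Write $\langle\cdot,\cdot\rangle_\rho$ for its inner product.

By (P2), $H_\rho$ embeds continuously in $C^2(\Delta)$ for $\rho\ge1$. Its dual $H_{-\rho}$ contains all finite signed measures, whose components grow at most polynomially. Also by (P2), multiplication is bounded from $H_2\times H_2$ to $H_1$.

If $p$ has degree $D$, then $\Pi_i\,p\,\Pi_j=0$ for $|i-j|>D$. Hence multiplication by $p$, and so by $e^p$, is bounded on every $H_\rho$.

Let $J$ and $A$ act on $\mathcal V_j$ as $j$ and $\lambda_j$, respectively. By Example 2.2 with $\theta=(1,\dots,1)$, every generator has the form $L=-A+Y$, where $Y$ is a polynomial vector field on $\Delta$. For $L^0$, the field $Y$ has degree at most one.

**Lemma 3.3.** *Let $Y$ be a vector field on $\Delta$ with complex polynomial coefficients of degree at most $D$. For $\rho\ge1$,*
$$|Yu|_\rho\le C'\,|(1+J)u|_\rho,\qquad |\langle Yu,u\rangle_\rho|\le C'\,\langle(1+J)u,u\rangle_\rho .$$
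*The constant $C'$ is uniform when the coefficients of $Y$ are bounded. If $D\le1$, it is also independent of $\rho$.*

*Proof.* Let $f\in\mathcal V_j$, and let $\bar x$ be the barycenter of $\Delta$. The field $(x-\bar x)\cdot\nabla$ sends $f$ to $jf$ plus terms of lower degree. Its outward normal component is the same positive constant on all faces. The divergence theorem therefore shows that $\int_{\partial\Delta}f^2$ is a constant multiple of $(2j+\kappa-1)\|f\|^2$.

Now let $\partial$ be a constant vector field, and let $g\in\mathcal V_m$ with $m<j$. Since $\langle f,\partial g\rangle=0$, integration by parts expresses $\langle\partial f,g\rangle$ as a boundary integral. Its modulus is thus at most $C(j+1)\|f\|\|g\|$. For $m\ge j$ we have $\Pi_m\partial f=0$.

The field $Y$ is a sum of terms $p\,\partial$, and
$$\Pi_i\,p\,\partial\,\Pi_j=\sum_{|m-i|\le D}\Pi_i\,p\,\Pi_m\,\partial\,\Pi_j .$$
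So the $(i,j)$ block of $Y$ has norm $O((j+1)e^{\rho(i-j)})$ in $H_\rho$, and it vanishes for $i\ge j+D$. Both inequalities now follow from Young's convolution inequality. For the second, use $(j+1)^2\le(i+1)(j+1)(1+|i-j|)$. If $D\le1$, only blocks with $i\le j$ occur, and for these $e^{\rho(i-j)}\le e^{i-j}$. ∎

In particular, $Y$ has relative bound zero with respect to $A$. Hence $L$ generates an analytic semigroup on each $H_\rho$ with $\rho\ge1$, and this semigroup is an entire function of the coefficients of $Y$ [Ka76, Ch. IX, §2]. For a regime, Itô's formula identifies it with the transition semigroup of the diffusion.

For the rest of the section, let $v=\operatorname{MRCA}(a,b)$, and set $K_af(x)=\mathbb E[f(x_a)\mid x_v=x]$. Then
$$\mathbb E[f(x_a)g(x_b)]=\int K_af\cdot K_bg\,d\mu_v.\tag{3}$$

### 3.2 An upper bound on singular values

We prove this bound in the generality needed for Section 4.

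**Proposition 3.4.** *For every $r$-class mixture,*
$$s_1s_2\cdots s_N\le\exp\big(-\tau(a,b)S_r(N)+CnN\big).$$
*This remains true for complex values of the entries of the $Q$ and the coefficients of the $\sigma$, with $C$ uniform on bounded sets.*

*Proof.* In one epoch, let $L$ be the direct sum of the $r$ generators, acting on $H_2^r$. Follow $N$ independent vectors under $e^{tL}$, and let $e_1,\dots,e_N$ be an orthonormal basis of their span at a time $t>0$. The logarithmic derivative of the volume they span is
$$\operatorname{Re}\sum_i\langle Le_i,e_i\rangle_2\le-\sum_i\big\langle(A-C(1+J))e_i,e_i\big\rangle_2 ,$$
by Lemma 3.3.

The last sum is at least the sum of the $N$ least eigenvalues of $A-C(1+J)$. The sequence $\lambda_j-C(1+j)$ is within a constant of a nondecreasing sequence, and the terms of $S_r(N)$ all have $j\le k$. So this sum of eigenvalues is at least $S_r(N)-CkN$. Thus $e^{tL}$ multiplies $N$-dimensional volumes by at most $\exp(-tS_r(N)+CtkN)$.

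Apply this to every epoch between $a$ and $b$. By (3), two other kinds of factor enter $M_n(a,b)$. The map from coefficient vectors to $(f,\dots,f)\in H_2^r$ has norm at most $e^{Cn}$. The bilinear form at $v$ is bounded on $H_2^r$, since in each class it multiplies into $H_1$, applies the semigroups above $v$, and integrates against $\mu_0$. Finally, $s_1\cdots s_N$ is the norm of the $N$th exterior power of $M_n(a,b)$, and this norm is submultiplicative. ∎

### 3.3 A lower bound on singular values

Fix a large $\Lambda\ge2$. Constants $C$ do not depend on $\Lambda$, while constants $C_\Lambda$ may. For $u\ne0$, define its *effective degree*
$$\nu(u)=\frac1\Lambda\log\frac{|u|_{\rho+\Lambda}}{|u|_\rho}.$$
Here $\rho=1$ if $u$ is a real function in $H_{1+\Lambda}$, and $\rho=-1-\Lambda$ if $u$ is a finite signed measure. A nonzero $f\in\mathcal P_j$ has $\nu(f)\le j$.

Regard $J$ as a random variable that equals $j$ with probability $e^{2\rho j}\|u_j\|^2/|u|_\rho^2$, and write $\mathbb P_\rho$ and $\mathbb E_\rho$ for this law. Then $\mathbb E_\rho e^{2\Lambda J}=e^{2\Lambda\nu}$. It follows that, for $s\ge0$,
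$$\mathbb P_\rho(J\ge\nu+s)\le e^{-2\Lambda s},\qquad\mathbb E_\rho J\le\nu,\qquad\mathbb E_\rho J^2\le(\nu+1)^2.\tag{4}$$

The next two lemmas show that the effective degree grows very little on the way from $a$ up to $v$ and then down to $b$.

**Lemma 3.5.** *Consider a downward path of length $t$. Let $\tilde u$ be the image of a nonzero function $u$ under its transition operator, or of a nonzero measure $u$ under the adjoint. Then $\tilde u\ne0$, and*
$$\nu(\tilde u)\le e^{C/\Lambda}\nu(u)+C_\Lambda,\qquad\log\frac{|\tilde u|_\rho}{|u|_\rho}\ge-\frac t2e^{C/\Lambda}\nu(u)^2-C_\Lambda(\nu(u)+1).$$

*Proof.* We first turn selection into a potential, by the conjugation used in [SS12]. In an epoch, set
$$V=L^0\sigma+\tfrac12\Gamma(\sigma,\sigma),\qquad\tilde L=L^0-V.\tag{5}$$
The product rule gives $e^{tL}=e^{-\sigma}e^{t\tilde L}e^{\sigma}$. Multiplication by $e^{\pm\sigma}$ changes $\nu$ and $\log|u|_\rho$ by at most $C_\Lambda$, and there are at most $2R$ such multiplications. It therefore suffices to follow $u$ under $e^{t\tilde L}$ or its adjoint.

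Now $\tilde L=-A+Y-V$, where $Y$ has degree at most one. For $\rho'\in\{\rho,\rho+\Lambda\}$, and as long as $u\neq0$, Lemma 3.3 gives
$$\Big|\frac d{dt}\log|u|_{\rho'}+\mathbb E_{\rho'}\lambda_J\Big|\le C\,\mathbb E_{\rho'}J+C_\Lambda.\tag{6}$$
For a measure, this uses the identity $\langle\tilde L^Tu,u\rangle_{\rho'}=\langle\tilde Lw,w\rangle_{-\rho'}$ with $w=e^{2\rho'J}u$, and the fact that $-\rho'\ge1$. The essential point is that the coefficient of $\mathbb E_{\rho'}J$ in (6) does not depend on $\Lambda$.

Subtracting the two cases of (6) gives
$$\Lambda\frac{d\nu}{dt}\le\mathbb E_\rho[\lambda_J+CJ]-\mathbb E_{\rho+\Lambda}[\lambda_J-CJ]+C_\Lambda .$$
The law $\mathbb P_{\rho+\Lambda}$ has an increasing density with respect to $\mathbb P_\rho$, so it is stochastically larger. Also, $\lambda_j-Cj$ is within a constant of a nondecreasing sequence. We may therefore replace $\mathbb E_{\rho+\Lambda}$ by $\mathbb E_\rho$ at the cost of a constant. By (4),
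$$\Lambda\frac{d\nu}{dt}\le2C\nu+C_\Lambda .$$
Grönwall's inequality gives the first claimed bound at all times along the path.

By (4) and (6), we also have $\frac d{dt}\log|u|_\rho\ge-\frac12\nu^2-C_\Lambda(\nu+1)$. Integrating this gives the second bound, and shows that $u$ cannot reach zero. ∎

**Lemma 3.6.** *If $\Lambda$ is sufficiently large, then every nonzero real $F\in H_{1+\Lambda}$ satisfies*
$$\nu(F\mu_v)\le e^{C/\Lambda}\nu(F)+C_\Lambda,\qquad\log\frac{|F\mu_v|_{-1-\Lambda}}{|F|_1}\ge-C_\Lambda(\nu(F)+1).$$

*Proof.* Normalize so that $|F|_1=1$. Put $\nu=\nu(F)$ and $m=\lceil2\nu\rceil+1$, and let $p$ be the projection of $F$ onto $\mathcal P_m$. By (4), $|F-p|_1\le e^{-\Lambda m/2}$, so $|p|_1\ge1/2$. By (2) and (P2),
$$\|p\|_{L^2(\mu_v)}\ge e^{-Cm},\qquad\sup|F-p|\le Ce^{-\Lambda m/2}.$$
Once $\Lambda$ exceeds a threshold that depends only on $\kappa$ and $R$, it follows that $\int F^2d\mu_v\ge e^{-Cm}$.

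Testing the measure $F\mu_v$ against $F$ now gives
$$|F\mu_v|_{-1-\Lambda}\ge\frac{\int F^2d\mu_v}{|F|_{1+\Lambda}}\ge e^{-Cm-\Lambda\nu}.$$
This is the second claim. Also $|F\mu_v|_{-1}\le C\sup|F|\le C$. Hence $\nu(F\mu_v)\le\nu+Cm/\Lambda$, which implies the first claim. ∎

*Proof of Theorem 3.1.* Let $0\ne f\in\mathcal P_j$ with $j\le k$. By (3), the measure $u=K_b^T((K_af)\mu_v)$ satisfies $u(g)=\mathbb E[f(x_a)g(x_b)]$. Apply Lemma 3.5, then Lemma 3.6, and then Lemma 3.5 again. This gives
$$\nu(u)\le e^{C/\Lambda}j+C_\Lambda,\qquad|u|_{-1-\Lambda}\ge|f|_1\exp\big(-e^{C/\Lambda}\tau(a,b)\lambda_j-C_\Lambda k\big).$$

For large $n$ we have $\nu(u)\le n$. By (4), most of the norm of $u$ then lies in degrees at most $n$. So there is a $g\in\mathcal P_n$ with $|g|_{1+\Lambda}=1$ and $u(g)\ge\frac12|u|_{-1-\Lambda}$.

This holds for every nonzero $f$ in a space of dimension $N_j$. By (P1) and the minimax principle,
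$$s_{N_j}\ge\exp\big(-e^{C/\Lambda}\tau(a,b)\lambda_j-C_\Lambda n\big).$$
The same bound holds for $s_i$ whenever $N_{j-1}<i\le N_j$. Take logarithms, sum over $i\le N$, and combine the result with Proposition 3.4 and (1). We obtain
$$\tau(a,b)-Cn^{-1/3}\le\tau_n(a,b)\le e^{C/\Lambda}\tau(a,b)+C_\Lambda n^{-1/3}.$$
Now let $n\to\infty$ and then $\Lambda\to\infty$. All constants and thresholds were uniform over $R$-bounded models. ∎

*Remark.* The limit is unaffected by the Markov actions that define the EE model. Suppose each state sampled from $a$ is passed through an unknown invertible Markov matrix, representing sequencing error for example. Then $M_n(a,b)$ is multiplied by a symmetric power of that matrix. This changes each $\log s_i$ by $O(n)$, which is negligible by (1).

*Remark.* The root cannot be added to Corollary 3.2. If one regime with parent-independent mutation holds throughout and $\mu_0$ is stationary, then the diffusion is reversible. Moving the root then changes no distribution.

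## 4 Generic identifiability for mixtures

Different sites in a genome experience different forces. For finite mixtures of Markov models on a gene tree, generic identifiability was established in [RS12]. Here we show that $\tau_n$ handles finite mixtures of WF models without knowledge of the number of classes.

Fix the metric tree, the epochs, the number $r$ of classes, their weights and their initial laws. Fix also a bound on the degrees of the $\sigma$. The remaining parameter $\omega$ assigns a regime to each class in each epoch.

Let $\omega_0$ be the neutral assignment in which class $i$ follows Example 2.2 on the whole tree, with
$$\theta^i=\Big(1+\frac{i-1}r,\,1,\dots,1,\,1-\frac{i-1}r\Big),\qquad i=1,\dots,r.$$

**Theorem 4.1.** *Let $\Omega$ be the set of all such assignments, or any convex subset of it containing $\omega_0$. For almost every $\omega\in\Omega$, with respect to Lebesgue measure on the affine hull of $\Omega$, and for all distinct taxa $a,b$,*
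$$\lim_{n\to\infty}\tau_n(a,b)=r^{-2/(\kappa-1)}\,\tau(a,b).$$
*For these $\omega$, the limit gives the unrooted topology, and the edge lengths up to a common factor.*

We first show that Proposition 3.4 is sharp at $\omega_0$. We then use analyticity to pass to almost every other point.

**Lemma 4.2.** *At $\omega_0$, for all large $n$, we have $s_1\cdots s_N\ge\exp(-\tau(a,b)S_r(N)-CnN)$.*

*Proof.* We begin with an interpolation statement. Given $q_1,\dots,q_r\in\mathcal P_{2k}$, there is an $f\in\mathcal P_n$, depending linearly on them, such that
$$f-q_i\perp\mathcal P_{2k}\ \text{ in }L^2(\operatorname{Dir}(\theta^i))\ \text{ for all }i,\qquad\sup|f|\le e^{Cn}\max_i\sup|q_i|.\tag{7}$$

The monomials $x^\alpha$ with $|\alpha|=2k$ span $\mathcal P_{2k}$. So the orthogonality conditions say that $f$ and $q_i$ have the same integral against $\operatorname{Dir}(z)$ for each $z=\alpha+\theta^i$. All these vectors $z$ have sum $2k+\kappa$. For a monomial in the first $\kappa-1$ variables,
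$$\int x^\gamma\,d\operatorname{Dir}(z)=\frac{\prod_{l<\kappa}(z_l)_{\gamma_l}}{(2k+\kappa)_{|\gamma|}},$$
where $(\cdot)_m$ is the rising factorial. Integration is thus a degree-preserving bijection onto the polynomials in $z_1,\dots,z_{\kappa-1}$.

The points $(z_1,\dots,z_{\kappa-1})$ are distinct for distinct pairs $(i,\alpha)$, because $z_1$ modulo $1$ determines $i$. Each coordinate lies in the grid $\{1+m/r:0\le m<r(2k+1)\}$. Lagrange interpolation on the product grid gives a solution of degree $O(k)$. The interpolation and the change to rising factorials each enlarge coefficients by at most $e^{O(k\log k)}$. Since $k\log k=o(n)$, this proves (7).

Now fix $j\le k$, and let $p=(p_1,\dots,p_r)\in\mathcal P_j^r$ have $\sum_i\|p_i\|^2=1$. Let $t_a$ and $t_b$ be the lengths of the paths from $v=\operatorname{MRCA}(a,b)$ to $a$ and $b$. The transition operator $K_a^i$ of class $i$ is invertible on $\mathcal P_j$. Apply (7) with $q_i=(K_a^i)^{-1}p_i$, and call the result $f_p$. By Example 2.2 and (P1), for large $n$,
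$$\sup|f_p|\le e^{\lambda_jt_a+Cn},\qquad\sup|K_a^if_p-p_i|\le e^{-(\lambda_{2k}-\lambda_k)t_a+Cn}\le e^{-t_ak^2}.$$

Define $g_p$ in the same way for $b$. By (3), $\mathbb E[f_p(x_a)g_p(x_b)]$ differs by $O(e^{-k^2/C})$ from a positively weighted sum of the integrals $\int p_i^2\,d\mu_v^i$. By (2), it is therefore at least $e^{-Ck}$.

Thus composing $M_n(a,b)$ with the linear maps $p\mapsto f_p$ and $p\mapsto g_p$ gives a square matrix of size $rN_j$ whose least singular value is at least $e^{-Ck}$. It follows that
$$s_{rN_j}\ge\exp(-\lambda_j\tau(a,b)-Cn).$$
The same bound holds for $s_i$ whenever $rN_{j-1}<i\le rN_j$. Multiplying over $i\le N$ proves the lemma. ∎

*Proof of Theorem 4.1.* The matrix $M_n(a,b)$ has at most $N_n^{2N}$ minors of size $N$. By Lemma 4.2, one of them, say $F_n$, satisfies
$$|F_n(\omega_0)|\ge\exp(-\tau(a,b)S_r(N)-CnN).$$
Fix a direction $\omega_1$ in the affine hull of $\Omega$, and set $\phi_n(z)=F_n(\omega_0+z\omega_1)/F_n(\omega_0)$. This function is entire. Since $|F_n|\le s_1\cdots s_N$, Proposition 3.4 gives $\log|\phi_n|\le CnN$ on any fixed disc.

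We use Cartan's minimum modulus estimate [Le80, Ch. I, Theorem 11]. Suppose $\phi$ is holomorphic on $|z|\le2eT$, with $\phi(0)=1$, and let $0<\eta<1$. Then
$$\log|\phi(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta|=2eT}|\phi(\zeta)|$$
for all $|z|\le T$ outside a union of discs whose radii sum to at most $4\eta T$.

Take $\eta=n^{-2}$. By the Borel–Cantelli lemma, almost every real $z\in[-T,T]$ satisfies $\log|\phi_n(z)|\ge-CnN\log n$ for all large $n$. For such $z$, this and Proposition 3.4 give
$$-\log(s_1\cdots s_N)=\tau(a,b)S_r(N)+O(nN\log n).$$
The claimed limit now follows from (1). It thus holds almost everywhere on every line through $\omega_0$. Integration in polar coordinates completes the proof. ∎

*Remark.* Some exceptional parameters are unavoidable, since the limit is $\tau(a,b)$ when all classes coincide. The theorem says that one procedure, which does not use $r$, recovers the tree for almost all parameters on every tree. It does not exclude an exceptional parameter on another tree giving the same distributions. Nor does it cover the submodel in which all classes are required to share their mutation matrices, since that submodel omits $\omega_0$ when $r>1$.

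## 5 An explicit sample size for two states

We return to a single WF model, now with $\kappa=2$, as for biallelic data. Here the whole determinant can be used. Index the rows and columns of $M_n(a,b)$ by the count of the first state, and set
$$D_n(a,b)=-\log\det M_n(a,b).$$
For $n=1$ this is, up to normalization, the log-det distance.

Define the *amount of selection* in an epoch of length $t$ to be $\max\sigma-\min\sigma+t\max|V|$, with $V$ as in (5). It is zero in a neutral epoch.

**Theorem 5.1.** *In a two-state WF model, suppose the quartet $ab|cd$ is displayed with internal length $\ell$. Let $G$ be the total amount of selection on the subtree spanned by these four taxa. If*
$$n\ge2+\sqrt{\frac{12G+5}{\ell}},$$
*then the six determinants are positive, and*
$$D_n(a,b)+D_n(c,d)<\min\{D_n(a,c)+D_n(b,d),\ D_n(a,d)+D_n(b,c)\}.$$

For example, $16$ individuals per species suffice when $G\le1$ and $\ell\ge0.1$.

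The proof compares the model with a neutral one, for which we need a quantitative estimate. Write $x$ for the frequency of the first state, and let $\xi=Q_{12}+Q_{21}$. Along a neutral path, the transition operator is triangular on monomials, with diagonal entries
$$h_j(t)=\exp\Big(-\int_0^t\Big(\tbinom j2+j\xi\Big)\,ds\Big).$$
Let $m_j(t)$ be the minimum of $\mathbb E[p(x_t)^2]$ over monic polynomials $p$ of degree $j$.

**Lemma 5.2.** *Along a neutral downward path that starts at or below the root, for each $j\ge1$,*
$$m_j(t)/h_j(t)^2\ge\tfrac12\,m_j(0)\,e^{(j-1)^2t}.$$

*Proof.* Put $w=x(1-x)$ and $\beta=Q_{21}(1-x)-Q_{12}x$, so that $L^0f=\frac12wf''+\beta f'$. Write $m=m_j$, attained at $p$. Let $\bar m$ be the minimum of $\mathbb E[wq^2]$ over monic $q$ of degree $j-1$, and let $q$ attain it.

By (P3), both minimizers are unique and piecewise smooth in time. They are orthogonal to all polynomials of lower degree, with weights $1$ and $w$ respectively. We may therefore hold them fixed when differentiating the minima. Since $p'/j$ is monic,
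$$\dot m=2\mathbb E[pL^0p]+\mathbb E[wp'^2]\ge-(j(j-1)+2j\xi)\,m+j^2\bar m .$$

Next,
$$L^0(wq^2)=wq\,(-q+2w'q'+wq''+2\beta q')+(wq')^2+\beta w'q^2 .$$
The polynomial in parentheses has degree $j-1$ and leading coefficient $-(j^2+j-1)-2(j-1)\xi$. The coefficient of $x^j$ in $wq'$ is $-(j-1)$. Also $\beta w'=Q_{21}(1-x)^2+Q_{12}x^2-\xi w\ge-\xi w$. Therefore
$$\dot{\bar m}\ge(j-1)^2m-(j^2+j-1+2j\xi)\,\bar m .$$

With $y=m/h_j^2$ and $z=\bar m/h_j^2$, these two inequalities become
$$\dot y\ge j^2z,\qquad\dot z\ge(j-1)^2y-(2j-1)z .$$
Their sum is $\dot y+\dot z\ge(j-1)^2(y+z)$. Hence $y+z\ge y(0)e^{(j-1)^2t}$, and so
$$\dot y\ge j^2\big(y(0)e^{(j-1)^2t}-y\big).$$
The function $\frac12y(0)e^{(j-1)^2t}$ satisfies the reverse inequality and starts below $y$. The claim follows by comparison. ∎

*Proof of Theorem 5.1.* Form a second model by setting $\sigma=0$ on the subtree spanned by the four taxa, and write $D_n^0$ for its distances.

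We first compare $D_n$ with $D_n^0$, using the coincidence argument of Karlin and McGregor [KM59]. Run $n+1$ independent copies of the frequency process. Let $W_e$ be the Vandermonde determinant of their values at a point $e$ of the tree. Expanding the determinant gives
$$\det M_n(a,b)=c_n\,\mathbb E[W_aW_b],$$
where $c_n>0$ depends only on $n$.

Let $v=\operatorname{MRCA}(a,b)$. If two copies meet on the path from $v$ to $a$, then exchanging their futures preserves the law and changes the sign of $W_a$. By the strong Markov property at the first meeting, this event contributes zero to the expectation. The same holds on the path to $b$. If no copies meet on either path, then by continuity $W_a$ and $W_b$ both have the sign of $W_v$. Thus
$$\det M_n(a,b)=c_n\,\mathbb E\big[\,|W_aW_b|\,;\ \text{no meeting on either path}\big].$$

This formula holds in both models, and its integrand is nonnegative. By Girsanov's theorem, the law of one copy during an epoch has density
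$$\exp\Big(\sigma(x_t)-\sigma(x_0)-\int_0^tV(x_s)\,ds\Big)$$
with respect to the neutral law. The density for all copies on the whole subtree therefore lies between $e^{-(n+1)G}$ and $e^{(n+1)G}$. So does the ratio of the two determinants. The neutral determinant is positive, as we see next, and hence for each of the six pairs
$$|D_n-D_n^0|\le(n+1)G.\tag{8}$$

In the neutral model, measure the $h_j$ from the most recent common ancestor of all four taxa. The moment matrix of $\mu_v$ has determinant $\prod_{j=1}^nm_j(v)>0$. By (3) and triangularity,
$$D_n^0(a,b)=\text{const}-\sum_{j=1}^n\log\big(h_j(a)h_j(b)\big)-\Phi(v),\qquad\Phi(v)=\sum_{j=1}^n\log\frac{m_j(v)}{h_j(v)^2}.$$

Subtract $D_n^0(a,b)+D_n^0(c,d)$ from either of the other two sums. The leaf terms cancel. What remains is the increase of $\Phi$ along one downward path if the rooted quartet is a caterpillar, or along two if it is balanced. These paths have total length $\ell$. By Lemma 5.2, the difference is at least
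$$\ell\sum_{j=1}^n(j-1)^2-2n\log2\ \ge\ \frac{\ell(n+1)(n-2)^2}3-2n\log2\ >\ 4(n+1)G.$$
The last step uses the hypothesis on $n$ and $2\log2<5/3$. By (8), the difference remains positive when $D_n^0$ is replaced by $D_n$. ∎

## Appendix A: Absence of invariants under selection

The sample sizes in Corollary 3.2 and Theorem 5.1 grow as the internal edges shrink. Here we show that some such growth is necessary. In particular, no analog of the UE or EE equations can distinguish trees under the WF model.

**Proposition A.1.** *Fix $\kappa$, $X$, $n$ and $\varepsilon>0$. There is a nonempty open set of joint distributions of the count vectors such that each of its points arises from a WF model on every rooted binary tree on $X$. All coefficients of the $\sigma$ can be taken smaller than $\varepsilon$ in absolute value, with degrees that may depend on $\kappa$, $|X|$, $n$ and $\varepsilon$.*

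*Proof.* Take all off-diagonal mutation rates equal to $1/2$, and begin with a star tree. Let $m=N_n^{|X|}$. For each tuple $\alpha=(\alpha_a)_{a\in X}$ of count vectors, put $\varphi_\alpha=\prod_aK_aB_{\alpha_a}$, where $K_a$ is the transition operator of the pendant edge to $a$. We first arrange that these $m$ functions are linearly independent.

Choose distinct interior points $z_1,\dots,z_m$ of $\Delta$, and let $g_\sigma$ be the time-one flow of the field $\Gamma(\sigma,\cdot)$. For polynomials of sufficiently high degree, the gradients at the $z_l$ can be prescribed freely. So the map $\sigma\mapsto(g_\sigma(z_l))_l$ is a submersion at $0$.

The determinant of $(\prod_aB_{\alpha_a}(y_{a,l}))_{\alpha,l}$ is a nonzero polynomial in the points $y_{a,l}$. It is therefore nonzero at $y_{a,l}=g_{\sigma_a}(z_l)$ for suitable $\sigma_a$. The diffusion with selection $\sigma_a/t$, run for time $t$, tends to this flow as $t\to0$. Hence $\det(\varphi_\alpha(z_l))\ne0$ for some pendant length $t$. For this $t$ the determinant is entire in the selection coefficients, so it is also nonzero for arbitrarily small ones.

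Now give the stem selection $\sigma_0$, and let $\mu_0$ be its stationary law, whose density is proportional to $e^{2\sigma_0}$. The derivative of $\sigma_0\mapsto(\int\varphi_\alpha\,d\mu_0)_\alpha$ at $0$ sends a polynomial $p$ to $(2\operatorname{Cov}(\varphi_\alpha,p))_\alpha$. The $\varphi_\alpha$ are independent and sum to $1$, and polynomials are dense. So this derivative maps onto the tangent space of the probability simplex. On a suitable finite-dimensional space of polynomials, the map is thus a local diffeomorphism.

Finally, resolve the star in any way, using neutral internal edges of length $\eta$. As $\eta\to0$, the resulting maps converge to the map for the star, together with their derivatives in $\sigma_0$. By the inverse function theorem, for small $\eta$ their images contain a common open set. ∎

The selection in this proof is contrived, but a familiar form of selection already misleads SVDquartets. For DNA, that method scores a flattening by its six smallest singular values, so the score vanishes exactly when the rank is at most $10$.

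**Proposition A.2.** *Let $\kappa=4$, $n=1$ and $s\ne0$. Consider an ultrametric tree $((a,b),(c,d))$ with one Jukes–Cantor mutation matrix and a stationary root. Let $\sigma=s(x_G+x_C)$ on the pendant edges to $a$ and $c$, and $\sigma=0$ elsewhere. For suitable edge lengths and mutation rate, the split $ac|bd$ has strictly the least score.*

*Proof.* By continuity we may take the internal edges to have length zero. Let $\varphi_i(x)$ be the probability of state $i$ at $a$ or $c$, given the root frequency $x$. Let $\chi_i(x)$ be the same probability at $b$ or $d$.

The $ac|bd$ flattening has rank at most $10$, since $a$ and $c$ are exchangeable. Up to a permutation of columns, each of the other two flattenings is the Gram matrix of the functions $\varphi_i\chi_j$ under a law of full support. It suffices to make these functions span a space of dimension more than $10$.

Without mutation, and in the limit of long pendant edges, $\chi_j=x_j$ and $\varphi_i$ is a fixation probability. Put $y=x_G+x_C$ and $u(y)=(1-e^{-2sy})/(1-e^{-2s})$. Then
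$$\varphi_i=\frac{u(y)\,x_i}{y}\quad(i=G,C),\qquad\varphi_i=\frac{(1-u(y))\,x_i}{1-y}\quad(i=A,T).$$
For each of these two groups, the products $\varphi_ix_j$ span a space of dimension $7$. The two spaces are independent because $u$ is not a rational function. The total span thus has dimension $14$. Its dimension remains at least $14$ for long finite edges and a small positive mutation rate. ∎
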